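# A Scalar Derivation of the Missing-Mass Constrained Cramér-Rao Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**—We revisit the missing-mass constrained Cramér-Rao bound (mmCCRB) of Cohen, Routtenberg, and Tong, which limits the accuracy with which the probabilities of unseen symbols can be estimated. We prove the bound and its equality condition, for a general observation model and an arbitrary bias, by differentiating one finite sum along a line and expanding one scalar square. The proof needs no matrix inequality, no optimization, and no previously known bound. It also shows that the equality condition is necessary. The original statement has its auxiliary matrix transposed and, as a three-symbol example shows, is false as printed. We prove it with this transposition corrected and with no added assumption.

**Index Terms**—Missing mass, constrained Cramér-Rao bound, biased estimation, conditional Fisher information.

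## I. Introduction

How accurately can one estimate the probability of a symbol that is absent from the sample? The total probability of such symbols, the missing mass, has been studied since the work of Good [2]. Cohen, Routtenberg, and Tong [1] treat the unknown probability mass function (pmf) as a deterministic parameter and charge an estimator only for its squared errors on unseen symbols. The resulting risk is the missing-mass mean-squared error (mmMSE). Their main result, [1, Theorem 1], bounds this risk from below in terms of the estimator's bias and gives a sufficient condition for equality.

The proof in [1, Appendix C], the only one we know of, has three parts. A lemma computes the cross-correlation of an error matrix and a score matrix. A family of positive-semidefinite inequalities, indexed by a free matrix, is then optimized by a result of Stoica and Ng [3] and converted into a bound on the risk. Finally, a separate argument addresses equality. Since both the risk and the bound are sums over symbols, this matrix machinery can be avoided.

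### A. Summary of results

We show that each symbol's contribution $g$ to the difference between the mmMSE and the bound satisfies

$$
\mathrm E[(\epsilon-z)^2]\le g=\mathrm E[\epsilon(\epsilon-z)],
$$

where $\epsilon$ is the centered estimation error and $z$ is a scalar score. This line gives the bound and shows that $\epsilon=z$ is necessary and sufficient for equality (Theorem 1). The complete proof is Appendix A.

Two further results, which the proof does not use, clarify the statement. Proposition 1 shows that a transposition in [1, Theorem 1] has to be corrected. Corollary 1 identifies all estimators that attain the bound for independent and identically distributed (i.i.d.) samples.

### B. Related works

Correlating the error with the score is the classical idea of Rao [4] and Cramér [5]; see [6] for its interpretation as a projection. Bounds under parametric constraints are derived in [3], [7]–[9], and by norm minimization in [10]. We take the null-space form of the bound from [3], and the model, the risk, and the information matrix from [1].

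The closest argument to ours is that of Routtenberg and Tong [11, Theorem 1] for estimation after selection, and we borrow from it the idea of treating one conditional model at a time. That argument is unconstrained and inverts the information matrix of each conditional model, as does the bound in [12]. For i.i.d. missing-mass estimation, each of these matrices is singular along the simplex (Subsection III-C), so these results do not apply directly. We instead choose the direction of differentiation from the *sum* of the matrices and discard nonnegative terms. This avoids both inverting the individual matrices and comparing their generalized inverses with the inverse of the sum.

### C. Organization and notation

Section II describes the model and the risk. Section III states the bound and treats the i.i.d. case, and Section IV concludes. Theorem 1 and Proposition 1 are proved in Appendices A and B.

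Vectors, including gradients, are columns. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_m$ for the $m$th standard basis vector, and $\mathbb 1_{\mathcal A}$ for the indicator of $\mathcal A$. References to statements and equations of [1] follow its arXiv version.

## II. Non-Bayesian Formulation

This section recalls the setting of [1].

### A. Observation model

The unknown pmf $\boldsymbol\theta$ on the alphabet $\{1,\ldots,M\}$ has no zero entries, so it belongs to

$$
\Omega=\{\boldsymbol\theta\in\mathbb R^M:\ \theta_1,\ldots,\theta_M>0,\ \mathbf 1^T\boldsymbol\theta=1\}.
$$

The columns of $\mathbf U\in\mathbb R^{M\times(M-1)}$ form an orthonormal basis of the tangent space $\{\mathbf v:\mathbf 1^T\mathbf v=0\}$.

The sample $\mathbf x\in\{1,\ldots,M\}^N$ has a pmf $p(\mathbf x;\boldsymbol\theta)$, which need not be a product. Let $\mathcal A_m$ be the set of samples in which symbol $m$ does not occur. Its probability and the corresponding conditional pmf are

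$$
P_m(\boldsymbol\theta)=\Pr(\mathbf x\in\mathcal A_m;\boldsymbol\theta),\qquad
q_m(\mathbf x;\boldsymbol\theta)=\frac{p(\mathbf x;\boldsymbol\theta)}{P_m(\boldsymbol\theta)},\quad \mathbf x\in\mathcal A_m. \tag{1}
$$

### B. mmMSE risk and missing-mass bias

The mmMSE of an estimator $\hat{\boldsymbol\theta}=\hat{\boldsymbol\theta}(\mathbf x)\in\mathbb R^M$ is

$$
R(\boldsymbol\theta)=\sum_{m=1}^M\mathrm E_{\boldsymbol\theta}\big[(\hat\theta_m-\theta_m)^2\,\mathbb 1_{\mathcal A_m}\big]. \tag{2}
$$

The conditional mean and the missing-mass bias of its $m$th entry are

$$
\mu_m(\boldsymbol\theta)=\sum_{\mathbf x\in\mathcal A_m}\hat\theta_m(\mathbf x)\,q_m(\mathbf x;\boldsymbol\theta),\qquad
b_m(\boldsymbol\theta)=P_m(\boldsymbol\theta)\big(\mu_m(\boldsymbol\theta)-\theta_m\big). \tag{3}
$$

## III. The Missing-Mass Constrained Cramér-Rao Bound

We state the bound in Subsection III-A, compare it with the printed statement in Subsection III-B, and specialize its equality condition in Subsection III-C. Throughout, $\tilde{\boldsymbol\theta}\in\Omega$ is fixed. Expectations, gradients, and functions written without a parameter are evaluated at $\tilde{\boldsymbol\theta}$.

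### A. mmCCRB

As in [1, Eqs. (30)–(32)], define the conditional scores and the missing-mass Fisher information matrix by

$$
\mathbf d_m=\mathbb 1_{\mathcal A_m}\nabla\log q_m,\qquad
\boldsymbol\Delta=[\mathbf d_1,\ldots,\mathbf d_M],\qquad
\mathbf J=\mathrm E[\boldsymbol\Delta\boldsymbol\Delta^T]=\sum_{l=1}^M\mathrm E[\mathbf d_l\mathbf d_l^T], \tag{4}
$$

and let $\mathbf S$ be the auxiliary matrix whose $m$th row is $\mathbf s_m^T$, where

$$
\mathbf s_m=P_m\big(\nabla(b_m/P_m)+\mathbf e_m\big)=P_m\nabla\mu_m. \tag{5}
$$

The regularity condition of [1] is needed only at $\tilde{\boldsymbol\theta}$:

**C.1)** For every $m$ and every $\mathbf x\in\mathcal A_m$, the function $\log q_m(\mathbf x;\cdot)$ is well defined, finite, and differentiable at $\tilde{\boldsymbol\theta}$. The matrix $\mathbf U^T\mathbf J\mathbf U$ is nonsingular.

Set $\mathbf K=\mathbf U(\mathbf U^T\mathbf J\mathbf U)^{-1}\mathbf U^T$. Directly from this definition,

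$$
\mathbf K^T=\mathbf K,\qquad \mathbf 1^T\mathbf K=\mathbf 0^T,\qquad \mathbf K\mathbf J\mathbf K=\mathbf K. \tag{6}
$$

The gradients may be computed from any differentiable extensions off $\Omega$. Changing an extension adds a multiple of $\mathbf 1$ to the gradient, which does not affect the following statement.

**Theorem 1.** *Under Condition C.1, every estimator satisfies*

$$
R(\tilde{\boldsymbol\theta})\ \ge\ \operatorname{trace}(\mathbf S\mathbf K\mathbf S^T)+\sum_{m=1}^M\frac{b_m^2}{P_m}. \tag{7}
$$

*Equality holds if and only if*

$$
\hat\theta_m(\mathbf x)-\tilde\theta_m=\frac{b_m}{P_m}+[\mathbf S\mathbf K\boldsymbol\Delta(\mathbf x)]_{m,m}
\qquad\text{for all } m \text{ and all } \mathbf x\in\mathcal A_m. \tag{8}
$$

*Proof:* See Appendix A. ∎

The proof uses $\mathbf K$ only through (6). Hence, Theorem 1 also holds when $\mathbf U^T\mathbf J\mathbf U$ is singular, with the inverse replaced by the Moore-Penrose pseudoinverse.

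### B. Relation to the printed statement

Equations (34) and (35) of [1] are the bound (7) and the condition (8) with $\mathbf S$ and $\mathbf S^T$ interchanged. In particular, the bound printed there is

$$
B'=\operatorname{trace}(\mathbf S^T\mathbf K\mathbf S)+\sum_{m=1}^M\frac{b_m^2}{P_m}. \tag{9}
$$

The discrepancy arises in [1, Appendix C], where a cross-correlation is identified as $\mathbf S$ in Lemma 3 and is then substituted as $\mathbf S^T$. The correction cannot be avoided.

**Proposition 1.** *In the i.i.d. model with $M=3$ and $N=1$, which satisfies Condition C.1 throughout $\Omega$, there are a pmf-valued estimator and a point $\tilde{\boldsymbol\theta}$ such that*

$$
R(\tilde{\boldsymbol\theta})=\frac5{36}<\frac4{27}\le B',
$$

*whichever extensions are used to compute the gradients.*

*Proof:* See Appendix B. ∎

If [1, Eq. (32)] is taken to define the columns of the auxiliary matrix instead of its rows, then the formulas of [1, Theorem 1] become exactly (7) and (8). No change is needed when $\mathbf S$ is symmetric. This includes the zero-bias and maximum-likelihood cases of [1], in which $\mathbf S$ is diagonal.

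### C. Equality for the i.i.d. model

Let $p(\mathbf x;\boldsymbol\theta)=\prod_{n=1}^N\theta_{x_n}$, so that $P_l(\boldsymbol\theta)=(1-\theta_l)^N$. For a tangent vector $\mathbf v$,

$$
\mathbf v^T\mathbf d_l(\mathbf x)=\sum_{n=1}^N\frac{v_{x_n}}{\tilde\theta_{x_n}}+\frac{Nv_l}{1-\tilde\theta_l},\qquad \mathbf x\in\mathcal A_l. \tag{10}
$$

This expression vanishes for $\mathbf v=\mathbf e_l-\tilde{\boldsymbol\theta}$, so each summand of $\mathbf J$ is singular on the tangent space.

**Corollary 1.** *In the i.i.d. model with $M\ge3$ and $N\ge1$, Condition C.1 holds at every point of $\Omega$. An estimator attains (7) if and only if each $\hat\theta_m$ is constant on $\mathcal A_m$.*

*Proof:* Suppose that (10) vanishes on $\mathcal A_l$. Evaluating it at the samples $(k,\ldots,k)$, $k\ne l$, shows that $\mathbf v$ is a multiple of $\mathbf e_l-\tilde{\boldsymbol\theta}$. If $\alpha(\mathbf e_l-\tilde{\boldsymbol\theta})=\beta(\mathbf e_j-\tilde{\boldsymbol\theta})$ with $j\ne l$, then a third coordinate gives $\alpha=\beta$, and hence $\alpha=0$. Thus, a tangent vector with $\mathbf v^T\mathbf d_l\equiv0$ for two values of $l$ is zero. In particular, $\mathbf U^T\mathbf J\mathbf U$ is positive definite. Since each $q_l$ is positive and smooth, Condition C.1 holds.

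If (7) is attained, then $\epsilon=z$ for each $m$, in the notation of Appendix A. By (13), inequality (14) is then an equality, so $\mathbf v^T\mathbf d_l\equiv0$ for all $l\ne m$. Therefore $\mathbf v=\mathbf 0$ and $\epsilon=z=0$, which means that $\hat\theta_m$ is constant on $\mathcal A_m$. Conversely, $\epsilon=0$ gives $g=0$ in (15). ∎

For example, let $C_m$ count the occurrences of symbol $m$. Then $\hat\theta_m=(C_m+c)/(N+cM)$ attains the bound for every $c\ge0$. The case $c=0$ was established in [1].

## IV. Conclusion

Once its transposition is corrected, the mmCCRB and its equality condition follow from a single scalar square per symbol, for any bias and any regular observation model. The same calculation shows that the equality condition is necessary and that the information matrix need not be invertible. For i.i.d. samples from at least three symbols, the bound is attained exactly when the probability assigned to each unseen symbol does not otherwise depend on the sample.

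## Appendix A: Proof of Theorem 1

Fix $m$ and put

$$
\epsilon=\big(\hat\theta_m-\mu_m(\tilde{\boldsymbol\theta})\big)\mathbb 1_{\mathcal A_m},\qquad
\mathbf v=\mathbf K\mathbf s_m,\qquad z=\mathbf v^T\mathbf d_m,\qquad t=\mathbf v^T\mathbf s_m. \tag{11}
$$

Then $t=[\mathbf S\mathbf K\mathbf S^T]_{m,m}$, and condition (8) for this $m$ reads $\epsilon=z$. Since $\mathrm E[\epsilon]=0$, the $m$th term of (2) is $\mathrm E[\epsilon^2]+b_m^2/P_m$. Hence, the left side of (7) minus the right side is the sum over $m$ of $g=\mathrm E[\epsilon^2]-t$.

By (6), $\mathbf 1^T\mathbf v=0$, so $\tilde{\boldsymbol\theta}+h\mathbf v\in\Omega$ for small $|h|$. Because $q_m$ sums to one,

$$
\mu_m(\tilde{\boldsymbol\theta}+h\mathbf v)-\mu_m(\tilde{\boldsymbol\theta})
=\sum_{\mathbf x\in\mathcal A_m}\epsilon(\mathbf x)\,q_m(\mathbf x;\tilde{\boldsymbol\theta}+h\mathbf v). \tag{12}
$$

Differentiate this finite sum at $h=0$, where the derivative of $q_m$ is $q_mz$, and multiply by $P_m$. By (1) and (5), this gives

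$$
t=\mathrm E[\epsilon z]. \tag{13}
$$

Next, (4) and (6) give

$$
\mathrm E[z^2]\le\sum_{l=1}^M\mathrm E[(\mathbf v^T\mathbf d_l)^2]=\mathbf s_m^T\mathbf K\mathbf J\mathbf K\mathbf s_m=t. \tag{14}
$$

Expanding $(\epsilon-z)^2$ and using (13) and (14), we obtain

$$
\mathrm E[(\epsilon-z)^2]\ \le\ \mathrm E[\epsilon^2]-2t+t\ =\ g\ =\ \mathrm E[\epsilon(\epsilon-z)]. \tag{15}
$$

The left end shows that $g\ge0$. It also shows that $g=0$ forces $\epsilon=z$, since every sample in $\mathcal A_m$ has positive probability by Condition C.1. The right end shows that $\epsilon=z$ forces $g=0$. Summing over $m$ proves both assertions. ∎

## Appendix B: Proof of Proposition 1

Condition C.1 holds by Corollary 1. Take

$$
\tilde{\boldsymbol\theta}=\big[\tfrac23,\tfrac16,\tfrac16\big]^T,\qquad
\hat{\boldsymbol\theta}(1)=\hat{\boldsymbol\theta}(2)=\mathbf e_1,\qquad \hat{\boldsymbol\theta}(3)=\mathbf e_3.
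$$

Then $P_1=1/3$ and $P_2=P_3=5/6$. On $\Omega$, we have $\mu_1(\boldsymbol\theta)=\theta_2/(\theta_2+\theta_3)$ and $\mu_2(\boldsymbol\theta)=\mu_3(\boldsymbol\theta)=0$. At $\tilde{\boldsymbol\theta}$, the variance of $\hat\theta_m$ given $\mathcal A_m$ is $1/4$ for $m=1$ and zero for $m=2,3$. Hence,

$$
\sum_{m=1}^3\frac{b_m^2}{P_m}=\Big(\frac13+\frac56+\frac56\Big)\frac1{36}=\frac1{18},\qquad
R(\tilde{\boldsymbol\theta})=\frac1{18}+\frac13\cdot\frac14=\frac5{36}.
$$

The unit vector $\mathbf w=[0,1,-1]^T/\sqrt2$ is tangent, and (5) gives $\mathbf S\mathbf w=\mathbf e_1/\sqrt2$. Since $\mathbf S^T\mathbf K\mathbf S$ is positive semidefinite,

$$
\operatorname{trace}(\mathbf S^T\mathbf K\mathbf S)\ge\mathbf w^T\mathbf S^T\mathbf K\mathbf S\mathbf w=\tfrac12\mathbf K_{1,1}.
$$

To bound $\mathbf K_{1,1}$, apply (10) to the tangent vector $\mathbf u=[2,-1,-1]^T$. We find that $\mathbf u^T\mathbf d_1\equiv0$. For $l=2,3$, the score $\mathbf u^T\mathbf d_l$ equals $9/5$ at $x=1$ and $-36/5$ at the other point of $\mathcal A_l$. Therefore,

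$$
\mathbf u^T\mathbf J\mathbf u=2\Big(\frac23\cdot\frac{81}{25}+\frac16\cdot\frac{1296}{25}\Big)=\frac{108}5.
$$

Write $\mathbf u=\mathbf U\mathbf a$. The Cauchy-Schwarz inequality for the positive-definite matrix $\mathbf U^T\mathbf J\mathbf U$ gives

$$
4=(\mathbf e_1^T\mathbf U\mathbf a)^2\le\mathbf K_{1,1}\,\mathbf u^T\mathbf J\mathbf u,
$$

so $\mathbf K_{1,1}\ge5/27$. Consequently, $B'\ge5/54+1/18=4/27$. Only derivatives in tangent directions were used, so the conclusion holds for all extensions. ∎
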